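# Minimal Shifts of Individual Levels at Given Mutual Information in Circular Ensembles with β > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two spectra of $N$ levels, each drawn from the circular ensemble with $\beta>1$, are coupled arbitrarily, subject to sharing at most $I$ nats of information per level. For $1/N\ll I\ll1$ we find the least possible mean-square shift of an individual level, including the additive constant. In the unitary class it is $\pi^{-2}[2-\ln 2I]-1/6+o(1)$. Dyson's Brownian motion, which describes the universal parametric statistics at distance $x$, retains $(1+o(1))/(12\beta x^2)$ nats per level for $1\ll x^2\ll N$. In the unitary class its shift exceeds the minimum by $(\gamma-1+\ln(\pi^2/6))/\pi^2\approx0.0076$ squared spacings. In the same class, for $(\ln N)/N\ll I\ll1$, no perturbation independent of the unperturbed matrix does asymptotically better than Brownian motion, whatever its rank.

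---

A perturbation of a chaotic quantum system displaces its energy levels and gradually erases the memory of their original arrangement. For a Hamiltonian $H+XV$ with generic $V$, both effects are governed by a single rescaled parameter $x$ [1]. Smolyarenko and Simons [2] obtained the distribution of the shift of an individual level in the unitary class. In units of the mean spacing, its variance crosses over from $x^2$ to $\sigma(x)\simeq\mathrm{const}+(2/\pi^2)\ln x$.

The logarithm is also known for Dyson's Brownian motion [3], in which $x^2$ plays the role of time. It was found there by Spohn [4]. For $\beta=2$, Osada and Suzuki [5] recently proved the corresponding central limit theorem, and obtained the variance of the current up to a bounded error. A hydrodynamic treatment of general $\beta$ is given in Ref. [6].

These works concern one particular evolution. They leave open whether another perturbation, perhaps of finite rank or adapted to the sample, could erase as much memory with smaller shifts. If memory is measured by mutual information, this is a problem of information-constrained optimal transport [7]. Its solution for Gaussian vectors is known [8]. Zou *et al.* [9] showed that, among laws of given variance, the Gaussian needs the *most* information to reach a prescribed correlation with a copy of itself. A lower bound on level shifts requires an inequality in the opposite direction. We know of no such bound for random spectra.

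Here we prove the sharp bound for the circular ensembles. A spectrum is an increasing sequence with $\epsilon_{j+N}=\epsilon_j+N$ and $\sum_{j=1}^N\epsilon_j=0$. Its law $\mu$ has density proportional to $e^{-\mathcal E}$, where

$$\mathcal E=-\beta\sum_{1\le i<j\le N}\ln S(\epsilon_j-\epsilon_i),\qquad S(g)=\frac N\pi\sin\frac{\pi g}N .$$

For $\beta=2$, the numbers $e^{2\pi i\epsilon_j/N}$ are the eigenvalues of a Haar matrix $U\in SU(N)$. The symmetry $\epsilon_j\mapsto\epsilon_{j+1}-1$ permutes the displacements $u_j=\epsilon_j-\langle\epsilon_j\rangle$ cyclically, and we write $v=\langle u_j^2\rangle$.

A *coupling* is any joint law of two spectra $\epsilon,\epsilon'$ with marginals $\mu$. Its mutual information $\mathcal I$ is its relative entropy with respect to $\mu\otimes\mu$. Its mean-square shift is

$$\sigma=\frac1N\sum_{j=1}^N\langle(\epsilon_j'-\epsilon_j)^2\rangle=2v-2\Gamma,\qquad \Gamma=\frac1N\sum_{j=1}^N\langle u_ju_j'\rangle .$$

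The parametric coupling is $\epsilon=\epsilon(0)$, $\epsilon'=\epsilon(x^2)$ for the stationary, reversible process

$$d\epsilon=dB-\tfrac12\nabla\mathcal E\,dt, \tag{1}$$

where $B$ is standard Brownian motion in the zero-sum hyperplane. Its levels never collide [10]. For $\beta=2$ and $N\to\infty$, its two-time correlations are the determinantal ones from which Ref. [2] starts (see Ref. [11]).

Throughout, $\beta>1$ is fixed, $N\ge3$, and $\gamma$ is Euler's constant. The positive constants $c,C$ depend only on $\beta$. Asymptotic statements hold along every sequence satisfying the stated conditions, with $a\ll b$ meaning $a/b\to0$. We prove three results.

**(A)** *Let $\sigma_{\min}(M)$ be the infimum of $\sigma$ over all couplings with $\mathcal I\le M$, and put $I=M/N$. For $1\le M\le N$,*

$$\sigma_{\min}(M)=2v-\frac{2}{\pi^2\beta}\Phi(M)+O(I^{1/12}), \tag{2}$$

$$\Phi(M)=\max\Big\{\sum_{k\ge1}\frac{r_k}k:\ 0\le r_k<1,\ -\sum_{k\ge1}\ln(1-r_k^2)\le M\Big\}.$$

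*As $M\to\infty$, $\Phi(M)=\ln 2M+\gamma-1+o(1)$. In particular, for $\beta=2$ and $1\ll M\ll N$,*

$$\sigma_{\min}=\frac1{\pi^2}\Big[\ln\frac1{2I}+2\Big]-\frac16+o(1). \tag{3}$$

**(B)** *For the parametric coupling with $1\ll x^2\ll N$,*

$$\mathcal I=\frac{(1+o(1))N}{12\beta x^2},\qquad \sigma=2v-\frac2{\pi^2\beta}\ln\frac{12\,\mathcal I}{\pi^2}+o(1). \tag{4}$$

*Consequently*

$$\sigma-\sigma_{\min}(\mathcal I)\longrightarrow\frac2{\pi^2\beta}\Big(\gamma-1+\ln\frac{\pi^2}6\Big). \tag{5}$$

**(C)** *Let $\beta=2$, and let $\epsilon,\epsilon'$ be the spectra of $U$ and $UW$. Here $W\in SU(N)$ is fixed, or random and independent of $U$. If $\mathcal I\le M$ and $\ln N\ll M\ll N$, then*

$$\sigma\ge2v-\frac1{\pi^2}\ln\frac{12M}{\pi^2}-o(1). \tag{6}$$

Four comments help to interpret these results.

(i) Since $v=(\ln N)/\pi^2\beta+O(1)$, as shown below, *every* coupling satisfies

$$\sigma\ge\frac2{\pi^2\beta}\ln\frac N{1+\mathcal I}-C,\qquad \pi^2\beta\,\Gamma\le\ln(1+\mathcal I)+C. \tag{7}$$

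For $\mathcal I\le N$ this follows from (A), and otherwise from $\sigma\ge0$. At a given loss of memory, the coefficient of the logarithm in Ref. [2] therefore cannot be lowered. The constant can be lowered by exactly the amount (5).

(ii) The asymptotics include the limit $N\to\infty$ followed by $x\to\infty$. For $\beta=2$ they give

$$\sigma(x)=\pi^{-2}[\ln(2\pi^2x^2)+\gamma+1]-\tfrac16+o(1).$$

The term $-1/6$ is familiar from the relation between spacing and number variances [12].

(iii) For $\beta=2$, the process (1) arises by taking $W$ to be Brownian motion on $SU(N)$, so (6) is attained. The remaining gain (5) requires a perturbation that depends on $U$.

(iv) Local Dyson statistics alone would not imply (7). Repeating a coupled pair periodically preserves $\sigma$ and the local statistics, while making the information per level arbitrarily small.

The proofs compare the displacements with a Gaussian field, one Fourier mode at a time. All operators below act on the zero-sum hyperplane. The Hessian $A$ of $\mathcal E$ is given by

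$$(w,Aw)=\beta\sum_{i<j}\frac{|w_i-w_j|^2}{S(\epsilon_j-\epsilon_i)^2}\ \ge\ \frac{\pi^2\beta}N|w|^2. \tag{8}$$

For $1\le k<N$, put $\kappa=2\pi k/N$, $e_k(j)=e^{i\kappa j}/\sqrt N$ and $\hat u_k=\sum_ju_je_k(j)$. Define

$$v_k=\langle|\hat u_k|^2\rangle,\quad \xi_k=\frac{\hat u_k}{\sqrt{v_k}},\quad J_k=\langle(e_k,Ae_k)\rangle,\quad \lambda_k=\frac{\pi^2\beta}N\min(k,N-k).$$

The modes $k$ and $N-k$ are complex conjugates. Our basic estimate is that, for $k\le N/2$,

$$\frac1{2\lambda_k(1+Ck/N)}\le\frac1{J_k}\le v_k\le\langle(e_k,A^{-1}e_k)\rangle\le\frac{1+Ck/N}{2\lambda_k}. \tag{9}$$

For $\beta>1$, the density and its gradient vanish on the boundary of the simplex of spectra. Integration by parts then gives

$$\langle\nabla\mathcal E\,u^T\rangle=1,\qquad\langle\nabla\mathcal E\,\nabla\mathcal E^T\rangle=\langle A\rangle, \tag{10}$$

and the second inequality in (9) follows by Cauchy–Schwarz. The third is the Brascamp–Lieb inequality $\operatorname{Var}F\le\langle(\nabla F,A^{-1}\nabla F)\rangle$. It holds for any density proportional to $e^{-\mathcal E}$ on a convex set when $\mathcal E$ has positive definite Hessian $A$ [13].

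For the outer inequalities we need the spacings $g_\ell=\epsilon_{j+\ell}-\epsilon_j$, $1\le\ell<N$, which have mean $\ell$. The function $\ln[S(g)/g]$ is concave, and marginals of log-concave functions are log-concave [13]. Hence the density of $g_\ell$ is $g^\beta$ times a log-concave function.

Compare it with the gamma density proportional to $g^\beta e^{-(\beta+1)g/\ell}$, which has the same mean. The ratio is log-concave, so it exceeds one on an interval. Subtracting from a convex function its chord over that interval shows that its average is at most its gamma average (cf. Ref. [14]). Thus

$$\langle g_\ell^{\,p}\rangle\le C_p\ell^p\qquad\text{for }p\ge1\text{ and for }-\beta-1<p<0. \tag{11}$$

By Thomson's principle, $(e,A^{-1}e)$ is a minimum, over flows with divergence $e$, of expressions linear in the resistances $S^2/\beta$. It is therefore concave in these resistances, and

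$$\frac1{\langle(e_k,A^{-1}e_k)\rangle}\ge\beta\sum_{\ell=1}^{N-1}\frac{1-\cos\kappa\ell}{\langle S(g_\ell)^2\rangle},\qquad J_k=\beta\sum_{\ell=1}^{N-1}(1-\cos\kappa\ell)\langle S(g_\ell)^{-2}\rangle. \tag{12}$$

With $g_\ell$ replaced by $\ell$, both right-hand sides equal $2\lambda_k(1-k/N)$. Since $g_{N-\ell}$ has the law of $N-g_\ell$, it suffices to estimate the averages for $\ell\le N/2$.

Equation (11) gives $\langle S(g_\ell)^2\rangle\le CS(\ell)^2$, so $v_k\le\langle(e_k,A^{-1}e_k)\rangle\le CN/k$. It follows that

$$\operatorname{Var}g_\ell=\frac1N\sum_k|e^{i\kappa\ell}-1|^2v_k\le C\ln2\ell. \tag{13}$$

The centered $L^p$ norms of a log-concave variable are at most $C_p$ times its standard deviation [15]. The probability that $|g_\ell-\ell|>\ell/2$ therefore decays faster than any power of $\ell$. So does the contribution of this event to $\langle S(g_\ell)^{-2}\rangle$, because (11) and $\beta>1$ bound $S(g_\ell)^{-2}$ in some $L^p$ with $p>1$.

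Taylor expansion about $\ell$ now shows that both $\langle S(g_\ell)^{-2}\rangle$ and $1/\langle S(g_\ell)^2\rangle$ equal $S(\ell)^{-2}+O(\ell^{-4}\ln2\ell)$. The errors contribute $O(\kappa^2)$ to (12). Together with the bound $CN/k$, this proves (9).

Summing (9) gives $v=N^{-1}\sum_kv_k=(\ln N)/\pi^2\beta+O(1)$. For $\beta=2$ the constant is explicit. Let $h$ be the periodic sawtooth with slope $-1$, unit jumps at the levels, and zero mean. Then $h(\epsilon_j\pm0)=\pm\frac12-u_j$, and $\int_0^Nh^2=\sum_j(u_j^2+\frac1{12})$. Parseval's identity and $\langle|\operatorname{Tr}U^k|^2\rangle=\min(k,N)$ yield

$$v=\sum_{k\ge1}\frac{\min(k,N)}{2\pi^2k^2}-\frac1{12}=\frac{\ln N+\gamma+1}{2\pi^2}-\frac1{12}+o(1). \tag{14}$$

We next convert (9) into a bound on information. Take any set $\mathcal K$ of indices $1\le k<N/2$. The real and imaginary parts of $\sqrt2\,\hat u_k$, $k\in\mathcal K$, form an orthogonal projection of $u$. The score of a projection is a conditional expectation of the projected score. By (10) and cyclic symmetry, its Fisher matrix $\mathcal J$ is thus at most $\operatorname{diag}(J_k,J_k)_{k\in\mathcal K}$.

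Stam's inequality [16] bounds differential entropy below by $\frac12\ln\det(2\pi e\,\mathcal J^{-1})$. Let $G_k$ be independent standard complex Gaussians, and let $D$ denote relative entropy. We obtain

$$D(\xi_{\mathcal K}\,\|\,G_{\mathcal K})\le\sum_{k\in\mathcal K}\ln(J_kv_k)\le C\sum_{k\in\mathcal K}\frac kN. \tag{15}$$

For an arbitrary coupling, set $\rho_k=\langle\xi_k'\bar\xi_k\rangle$. The variable $\xi_k-\bar\rho_k\xi_k'$ has mean square $1-|\rho_k|^2$. The entropy of $\xi_{\mathcal K}$ given $\epsilon'$ is therefore at most $\sum_{\mathcal K}\ln[\pi e(1-|\rho_k|^2)]$. By (15), its unconditional entropy is at least $\sum_{\mathcal K}(\ln\pi e-Ck/N)$. Subtracting, and choosing the best $\mathcal K$, gives

$$\mathcal I\ge\sum_{k<N/2}\Big[-\ln(1-|\rho_k|^2)-\frac{Ck}N\Big]_+. \tag{16}$$

Modes with $k$ comparable to $N$ need a separate argument. Let $d_j=\epsilon_{j+1}-\epsilon_j$ and $f(d)=Ld/(L+d)$, with $L>0$. Then

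$$0\le f\le L,\qquad d\,f'(d)\le L/4,\qquad d^2|f''(d)|\le L/3,\qquad 0\le d-f(d)\le d^2/L.$$

Tilt $\mu$ by $e^F$, where $F=\sum_j\alpha_jf(d_j)$ and $|\alpha_j|\le1/L$. By (8), the tilted Hessian is at least $\frac12\sum_j|w_{j+1}-w_j|^2/d_j^2$. The Brascamp–Lieb inequality bounds the variance of $F$ by $L^2\sum\alpha_j^2$, under this and every intermediate tilt. Hence

$$\ln\langle e^{F-\langle F\rangle}\rangle\le\tfrac12L^2\sum_j\alpha_j^2.$$

Apply the variational formula for relative entropy to the law of $\epsilon$ given $\epsilon'$. Choose $\alpha_j=\delta_j/L^2$, where $\delta_j=\langle f(d_j)|\epsilon'\rangle-\langle f(d_j)\rangle$. Averaging over $\epsilon'$ gives $\sum_j\langle\delta_j^2\rangle\le2L^2\mathcal I$. If $\mathcal I\le NI$, the choice $L=I^{-1/4}$ and (11) imply

$$\frac1N\sum_j\big\langle(\langle d_j|\epsilon'\rangle-1)^2\big\rangle\le C(L^2I+L^{-2})\le C\sqrt I.$$

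The mean square of $\langle\hat u_k|\epsilon'\rangle$ is at least $v_k|\rho_k|^2$, so Parseval's identity gives $\sum_{k\le N/2}k|\rho_k|^2\le CN^2\sqrt I$. By Cauchy–Schwarz,

$$\sum_{n<k\le N/2}|\rho_k|/k\le CI^{1/4}N/n.$$

Insert this and (9) into $\Gamma=N^{-1}\sum_kv_k\operatorname{Re}\rho_k$. For every coupling with $\mathcal I\le M=NI$, where $1\le M\le N$, we find

$$\pi^2\beta\,\Gamma=\sum_{k\le n}\frac{\operatorname{Re}\rho_k}k+O(I^{1/12}),\qquad n=\lceil NI^{1/6}/4\rceil. \tag{17}$$

We can now prove (A). Define $r_k\ge0$ by equating $-\ln(1-r_k^2)$ to the $k$th term of (16). These numbers are admissible for $\Phi(M)$, and $|\rho_k|\le r_k+C\sqrt{k/N}$. Equation (17) gives $\pi^2\beta\Gamma\le\Phi(M)+O(I^{1/12})$, which is the lower bound in (2).

To attain it, let $\Psi$ be the increasing triangular (Knothe) map that carries the law of $(G_1,\dots,G_n)$ to that of $(\xi_1,\dots,\xi_n)$. Talagrand's theorem [17] states that, for a standard real Gaussian source, this map has mean-square displacement at most twice the relative entropy. Its restriction to the first $m$ modes is again a Knothe map. With $\xi=\Psi(G)$, Eq. (15) therefore gives

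$$\sum_{k\le m}\langle|\xi_k-G_k|^2\rangle\le Cm^2/N\qquad\text{for all }m\le n.$$

Cauchy–Schwarz on dyadic blocks yields $\sum_{k\le n}\|\xi_k-G_k\|_2/k\le C\sqrt{n/N}$.

Let $(r_k)$ be the maximizer in $\Phi(M)$, and take independent Gaussian pairs $(G_k,G_k')$ with correlations $r_k$. Given these, sample $\epsilon$ and $\epsilon'$ independently from $\mu$, conditioned on their first $n$ modes being $\Psi(G)$ and $\Psi(G')$. Both marginals are $\mu$, and $\mathcal I\le M$ by data processing. Moreover,

$$\operatorname{Re}\rho_k\ge r_k-2\|\xi_k-G_k\|_2,\qquad\sum_{k>n}r_k/k\le\sqrt{M/n}.$$

Equation (17) now gives the upper bound in (2).

It remains to evaluate $\Phi$. The concave function $r/k+T^{-1}\ln(1-r^2)$ is largest at

$$r_k=r(k/T),\qquad r(y)=\sqrt{1+y^2}-y,$$

the profile known from Gaussian transport [8]. This is the maximizer when $T$ is chosen to saturate the constraint. The substitution $y=\sinh\theta$, $r=e^{-\theta}$ gives

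$$-\int_0^\infty\ln(1-r^2)\,dy=1,\qquad\int_0^\infty\frac{r(y)-e^{-y}}y\,dy=\gamma-1+\ln2.$$

The first integral shows that $M/T\to1$. The second, with $\sum_ke^{-k/T}/k=\ln T+o(1)$, gives the stated asymptotics of $\Phi$. Equation (3) follows from (14), and (A) is proved.

We turn to the parametric coupling, writing $t=x^2$ and $T=N/(\pi^2\beta t)$. The generator $\mathcal L$ of (1) satisfies $\mathcal L\hat u_k=-\frac12\partial_{e_k}\mathcal E$. By (9) and (10), for $k\le N/2$,

$$\|(\mathcal L+\lambda_k)\xi_k\|_2^2=\frac{J_k/4-\lambda_k+\lambda_k^2v_k}{v_k}\le C\lambda_k^2\frac kN. \tag{18}$$

Duhamel's formula then gives

$$\rho_k=e^{-k/T}+O(\sqrt{k/N}). \tag{19}$$

For any coupling and any $1\ll T\ll N$, we have the implication

$$|\rho_k|\ge e^{-k/T}-C(k/N)^{1/6}\ \text{ for all }k<N/2\quad\Longrightarrow\quad\mathcal I\ge(1-o(1))\frac{\pi^2T}{12}. \tag{20}$$

Indeed, keep the terms $\delta T\le k\le T/\delta$ in (16), pass to the limit, and then let $\delta\to0$, using $-\int_0^\infty\ln(1-e^{-2y})\,dy=\pi^2/12$. This proves the lower bound on $\mathcal I$ in (4).

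The upper bound must also account for information carried by nonlinear features of the spectrum. We obtain it from entropy dissipation, after removing the singularity of the drift.

At fixed $N$, extend $-\ln S$ smoothly from $[\eta,N-\eta]$ to $\mathbb R$. Outside that interval, keep its second derivative between $S(\eta)^{-2}$ and $2S(\eta)^{-2}$, and constant far away. The modified region has weight $O_N(\eta^{\beta+1})$, and the Hessian there is $O_N(\eta^{-2})$. As $\eta\to0$, the measures therefore converge in total variation, and $\langle A\rangle$ and $\langle A^{-1}\rangle$ converge. The lower bound (8) is preserved.

Since levels do not collide, the two-time laws converge as well. Mutual information is lower semicontinuous. It thus suffices to bound $\mathcal I$ for small $\eta$, where the estimates on $A$ and the spacing probabilities used below hold with enlarged constants.

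Let $p_s(u,u')$ be the symmetric transition density with respect to the stationary law, and put $\mathcal F(s)=\langle|\nabla_u\ln p_s(u(0),u(s))|^2\rangle$. For this smooth, uniformly convex energy, the entropy dissipation identity [18] and the symmetry of $p_s$ give

$$\mathcal I=\frac12\int_t^\infty\mathcal F(s)\,ds. \tag{21}$$

Introduce the linearized flow $\dot Q_\tau=-\frac12A(u(\tau))Q_\tau$, with $Q_0=1$. It is a contraction, and is the propagator of the Helffer–Sjöstrand random walk [19]. For deterministic $\alpha$ with $\int_0^s\alpha=1$, the Bismut–Elworthy–Li formula [20] states that $\partial_e\ln p_s$ is the conditional expectation of $\int_0^s\alpha(\tau)\,Q_\tau e\cdot dB_\tau$ given the endpoints. With $q_k(\tau)=\langle|Q_\tau e_k|^2\rangle$, it follows that

$$\mathcal F(s)\le\sum_{k=1}^{N-1}\int_0^s\alpha_k(\tau)^2q_k(\tau)\,d\tau\qquad\text{whenever each }\int_0^s\alpha_k=1. \tag{22}$$

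For the slow modes, set $w=Q_\tau e_k-e^{-\lambda_k\tau}e_k$. Completing the square gives

$$\frac{d|w|^2}{d\tau}=-(w,Aw)-e^{-\lambda_k\tau}\operatorname{Re}(w,(A-2\lambda_k)e_k)\le\frac{e^{-2\lambda_k\tau}}4\big(e_k,(A-4\lambda_k+4\lambda_k^2A^{-1})e_k\big).$$

By stationarity and (9), the right-hand side has mean at most $C\lambda_k^2e^{-2\lambda_k\tau}$. Therefore

$$\sqrt{q_k(\tau)}\le e^{-\lambda_k\tau}+C\sqrt{\lambda_k}. \tag{23}$$

For the fast modes, take $1\le R\le N/16$. Let $A_R$ be the Laplacian with conductances $\beta/4\ell^2$ between indices at cyclic distance $R\le\ell<N/2$. Its eigenvalue on $e_k$ is at least $c\min(\lambda_k,1/R)$. To see this for $k\le N/2$, keep the distances $\ell_0\le\ell\le4\ell_0$, with $\ell_0=\max(R,1/4\kappa)$. On this range the average of $1-\cos\kappa\ell$ is bounded below.

Let $D_R\ge0$ be the part of $A_R$ formed by the pairs whose spacing exceeds $2\ell$. Then $A\ge A_R-D_R$. Chebyshev's inequality and (13) give $\langle\operatorname{Tr}D_R\rangle\le CNR^{-3}\ln2R$.

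By reversibility, $Q_\tau^T$ has the law of $Q_\tau$, so $q_k=\langle(e_k,Q_\tau Q_\tau^Te_k)\rangle$. Put $m=\sum_kq_k$ and choose $R=\tau^{3/4}$. Since $0\le QQ^T\le1$, for large $N$ and $1\le\tau\le N$ we obtain

$$-\dot m=\langle\operatorname{Tr}AQ_\tau Q_\tau^T\rangle\ge c\sum_k\min(\lambda_k,\tau^{-3/4})\,q_k-\frac{CN}{\tau^2}. \tag{24}$$

At most $CN/\tau$ modes have $\lambda_k\le2/(c\tau)$, and each $q_k\le1$. Thus $\dot m\le-2m/\tau+CN/\tau^2$ once $\tau$ exceeds a constant. Integration gives $m(\tau)\le CN/\tau$, and (8) extends this bound to $\tau>N$. Taking $\alpha_k=(2/s)\mathbf 1_{[s/2,s]}$ in (22) shows that $\mathcal F(s)\le CN/s^2$. The times $s>N$ therefore contribute only $O(1)$ to (21).

For $t\le s\le N$, fix a large $y$ and keep this choice of $\alpha_k$ for the modes with $\lambda_k>y/s$. Integrating (24) over $[s/2,s]$ bounds their contribution to (22) by $CN/(ys^2)$.

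For the other modes, (23) gives $q_k(\tau)\le(1+o(1))e^{-2\lambda_k\tau}$, uniformly for $\tau\le s$. Taking $\alpha_k\propto e^{2\lambda_k\tau}$, we bound their contribution by

$$(1+o(1))\sum_k\frac{2\lambda_k}{e^{2\lambda_ks}-1}\le(1+o(1))\frac{2N}{\pi^2\beta}\int_0^\infty\frac{2\lambda\,d\lambda}{e^{2\lambda s}-1}=\frac{(1+o(1))N}{6\beta s^2}.$$

Substituting in (21), and letting $y\to\infty$ last, gives $\mathcal I\le(1+o(1))N/(12\beta t)$.

We now know that $\mathcal I\sim\pi^2T/12$, so (17) applies with $M=\mathcal I$ and $T\ll n\ll N$. With (19) it gives $\pi^2\beta\Gamma=\ln T+o(1)$. This proves (4), and (5) follows from (A).

For (C), we first show that every fixed $W\in SU(N)$ produces exponential correlations:

$$\rho_k=a^k+O\big((k/N)^{1/6}\big),\qquad a=N^{-1}\operatorname{Tr}W, \tag{25}$$

uniformly in $W$. Write $\eta=(k/N)^{1/3}$, which we may assume small. Expand the class function $\xi_k$ in irreducible characters, $\xi_k=\sum_\nu c_\nu\chi_\nu$. Schur orthogonality gives

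$$\rho_k=\sum_\nu|c_\nu|^2\frac{\chi_\nu(W)}{\chi_\nu(1)},\qquad\sum_\nu|c_\nu|^2=1.$$

In the Young diagram of $\nu$, replace each column of height $h>N/2$ by a dual column of height $N-h$. Let $b_+$ and $b_-$ be the total heights of the ordinary and dual columns, and put $b=b_++b_-$. The Casimir eigenvalue is $\mathcal C_\nu=|\nu|^2+\sum_{\rm columns}h(N-h)$, where the highest weight has length $|\nu|\le b$. Hence

$$\mathcal C_\nu\ge Nb/2,\qquad|\mathcal C_\nu-Nb|\le b^2.$$

Since $-\mathcal L\chi_\nu=\lambda_k(\mathcal C_\nu/Nk)\chi_\nu$, Eq. (18) shows that $|\mathcal C_\nu/Nk-1|\le\eta$ outside a set of total weight $O(\eta)$. We discard that set. The remaining representations have $b\le4k$, and hence $|b-k|\le C\eta k$. The action of the center on $\xi_k$ forces $b_+-b_-\equiv k\pmod N$, so $b_+-b_-=k$.

The diagonal matrix element of a highest-weight vector is a product of leading principal minors, one for each column. Its average over Haar conjugates of $W$ is $\chi_\nu(W)/\chi_\nu(1)$. For a dual column, the minor equals the complex conjugate of the complementary trailing minor.

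Assemble these corners, conjugated for dual columns, into a block-diagonal $b\times b$ contraction $P$. Multiply each block by a phase so that its mean is $|a|$ times the identity. Then

$$\chi_\nu(W)/\chi_\nu(1)=e^{ik\arg a}\langle\det P\rangle.$$

Put $Z=P-|a|$, $Y=|\operatorname{Tr}Z|+\|Z\|_{\rm HS}^2$ and $\zeta=1-|a|^2$. The traceless matrices form an irreducible representation under conjugation. For a Haar conjugate $W'$ of $W$ and any fixed matrix $K$, this gives $\langle|\operatorname{Tr}(W'-a)K|^2\rangle\le2\zeta\|K\|_{\rm HS}^2/N$. Consequently

$$\langle Y\rangle\le C\big(\sqrt{b\zeta\eta^3}+b\zeta\eta^3\big).$$

We use the elementary bound $|\det K|\le\exp[(\|K\|_{\rm HS}^2-b)/2]$ for $b\times b$ matrices, and distinguish two cases.

Suppose $b\zeta\le1/\eta$, so that $\langle Y\rangle\le C\eta$. When $Y\le1/4$, we have $|\det(1+zZ)|\le e$ on $|z|=Y^{-1/2}$. Cauchy's estimate bounds the coefficient of $z^j$ by $eY^{j/2}$, whence $|\det P-|a|^b|\le C\sqrt Y$. This last bound is trivial when $Y>1/4$.

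Suppose instead $b\zeta>1/\eta$. By Markov's inequality, $Y\le b\zeta/4$ except with probability $O(\eta)$. On that event, both $|\det P|\le e^{Y-b\zeta/2}$ and $|a|^b$ are at most $e^{-1/(4\eta)}$.

In both cases $\langle\det P\rangle=|a|^b+O(\sqrt\eta)$. Since $0\le|a|^k-|a|^b\le(b-k)/k\le C\eta$, Eq. (25) follows.

Now let $W$ be random and independent of $U$. Divide the unit disc into $O(N^4)$ cells of diameter at most $N^{-2}$, and condition on the cell containing $a$. Each conditional law is a coupling, and it obeys (25) with $a$ any point of the cell. Denote its information by $yM$ and its covariance by $\Gamma_{\rm cell}$. Conditioning adds at most the entropy of the cell to the information, so

$$\langle y\rangle\le1+C(\ln N)/M=1+o(1).$$

Fix a small $\delta$. For $\delta\le y\le1/\delta$, Eqs. (20) and (25) force $|a|\le e^{-1/T}$ with $T=(1+o(1))12yM/\pi^2$, uniformly in the cell. Equation (17), applied with $yM$, then gives

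$$2\pi^2\Gamma_{\rm cell}\le\ln\frac{12yM}{\pi^2}+o(1)\le\ln\frac{12M}{\pi^2}+y-1+o(1).$$

If $\delta$ is small enough, the final bound also holds for $y\notin[\delta,1/\delta]$, by (7). Averaging over the cells proves (6), and completes the proof of (C).

We close with the scope of the argument. Statements (A) and (B) use convexity rather than determinantal structure, so they cover the symplectic class as well as the unitary one. The orthogonal class is not covered, because $\langle g_1^{-2}\rangle$, and with it the Fisher information in (10), diverges at $\beta=1$. Nor have we treated the Gaussian ensembles, whose varying density of states destroys the cyclic symmetry used here.

---

[1] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[2] I. E. Smolyarenko and B. D. Simons, *Parametric statistics of individual energy levels in random Hamiltonians*, arXiv:cond-mat/0207456.

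[3] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[4] H. Spohn, J. Stat. Phys. **47**, 669 (1987).

[5] H. Osada and K. Suzuki, arXiv:2611.08365.

[6] R. Dandekar, P. L. Krapivsky, and K. Mallick, Phys. Rev. E **110**, 064153 (2024).

[7] Y. Bai, X. Wu, and A. Özgür, IEEE Trans. Inf. Theory **69**, 2059 (2023).

[8] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi, Adv. Neural Inf. Process. Syst. **33** (2020).

[9] J. Zou, J. Chen, A. Özgür, and J. Wang, arXiv:2610.25041.

[10] E. Cépa and D. Lépingle, ESAIM Probab. Stat. **5**, 203 (2001).

[11] A. Pandey and P. Shukla, J. Phys. A **24**, 3907 (1991).

[12] J. B. French, P. A. Mello, and A. Pandey, Ann. Phys. (N.Y.) **113**, 277 (1978).

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976). The theorem on marginals is due to A. Prékopa.

[14] W. Whitt, J. Appl. Probab. **22**, 619 (1985).

[15] C. Borell, Ark. Mat. **12**, 239 (1974).

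[16] A. J. Stam, Inf. Control **2**, 101 (1959); A. Dembo, T. M. Cover, and J. A. Thomas, IEEE Trans. Inf. Theory **37**, 1501 (1991).

[17] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[19] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994). For log-gases, see L. Erdős and H.-T. Yau, J. Eur. Math. Soc. **17**, 1927 (2015).

[20] K. D. Elworthy and X.-M. Li, J. Funct. Anal. **125**, 252 (1994).
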